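# On the Equivalence of Centralised and Diffusion Stability in Multiagent Nonlinear Filtering

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a diffusion filter, each agent corrects its prediction with its own observation and then takes one scalar-weighted average with its neighbours. This article determines when such a filter can be made stable. For smooth nonlinear dynamics near a compact invariant set, and any strongly connected network, stabilising local gains exist if and only if some centralised estimator is stable. Almost every periodic weight sequence of sufficiently long period can be used, and every convergence rate slower than the centralised one is attained. The dynamics may be arbitrarily unstable and need not be invertible. For models with bounded linearisation residuals, constant weights suffice and the bound holds globally in mean square.

**Keywords:** Multiagent systems, nonlinear filtering, diffusion strategies, detectability, periodic gains.

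## 1. Introduction

Networks of agents are often required to track a state that no agent, and no neighbourhood of agents, can observe. Diffusion filtering is among the cheapest forms of cooperation for this task, since one estimate is exchanged once per sample. Talebi and Mandic [1] studied the discrepancy between a nonlinear diffusion filter and its centralised counterpart. Their most general result, [1, Theorem 3], assumes a stable centralised filter, a connected network, and a coordinatewise split of the state at each agent. It then asserts boundedness of the discrepancy if a product of closed-loop spectral radii is below one. Whether suitable gains exist is not addressed.

For linear models, the one-exchange design of Khan and Jadbabaie [2] works below a network tracking capacity that limits the instability of the dynamics. Such limits have been removed by changing the filter, through extra states [3], matrix-valued couplings adapted to a decomposition of the state space [4], or several exchanges per sample [5]. Recently, Zhao et al. [6] described a trilemma between observability, communication and connectivity, and gave a sufficient matrix inequality for one-exchange observers with constant gains.

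For nonlinear models in discrete time, the closest result is that of Battistelli and Chisci [7]. They prove local stability of a consensus extended Kalman filter under collective observability, with agents exchanging information matrices as well as vectors. The continuous-time designs [8, 9] use structural or small-gain conditions.

This article keeps the recursion of [1] and shows that the spectral radius condition and the coordinate split can both be dropped. Compared with [7], observability is weakened to a necessary and sufficient condition, only estimates are exchanged, and the centralised rate is approached arbitrarily closely. In the linear case, none of the changes made in [3–5] is needed, and the trade-off in [6] disappears once the gains are periodic.

The proofs borrow several ideas. Time-varying gains were used to overcome decentralised fixed modes in [10]. Nullification by memoryless output feedback was developed for single-input single-output systems in [11, 12]. The generic spectral properties of the weights come from [3]. The dimension count in SM-5 follows the pattern of embedding theorems [13], and SM-3 uses partitions whose boundaries are rarely visited, as in [14].

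***Nomenclature:***

| Symbol | Meaning |
|---|---|
| $N$, $d$ | number of agents, state dimension |
| $\mathcal N_i$ | agents heard by agent $i$, including $i$ |
| $e_i$, $\mathbf 1$ | coordinate vectors and all-ones vector of $\mathbb R^N$ |
| $\lVert\cdot\rVert$ | Euclidean norm; for vectors stacked over agents, the largest norm of a block; for matrices, the induced norm |
| $\otimes$, $\mathrm D$ | Kronecker product, Jacobian |

### 1.1 Problem Formulation

The state $x_n\in\mathbb R^d$ and the observations obey

$$x_{n}=f(x_{n-1},v_{n-1}),\qquad y_{i,n}=h_i(x_n)+w_{i,n},\qquad n\ge1. \tag{1}$$

Write $f(x)=f(x,0)$, let $f^n$ be its $n$th iterate, and put $\omega_n=\|v_{n-1}\|+\max_i\|w_{i,n}\|$.

**Assumption 1:** The maps $f$ and $h_i$ are twice continuously differentiable, and $K\subset\mathbb R^d$ is a nonempty compact set with $f(K)\subseteq K$.

**Definition 1:** An estimator with error $\epsilon_n$ is *stable at rate* $\rho\in(0,1)$ if there are $\mu>0$ and $\eta\ge1$ such that

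$$\|\epsilon_n\|\le\eta\Big(\rho^n\|\epsilon_0\|+\sum_{t=1}^n\rho^{n-t}\omega_t\Big) \tag{2}$$

whenever $\|\epsilon_0\|\le\mu$ and, for $1\le t\le n$, both $\omega_t\le\mu$ and $\operatorname{dist}(x_{t-1},K)\le\mu$. It is *stable* if this holds at some rate.

This is a pathwise form of exponential boundedness in which the residual error vanishes with the noise. Boundedness alone would be vacuous on a compact set. Unbounded states and Gaussian noise are treated in Section 2.2.

A *centralised estimator* is any family of maps that computes $\hat x_n$ from $\hat x_0$ and all observations up to time $n$. Its error is $\epsilon_n=x_n-\hat x_n$.

### 1.2 From Centralised Estimation to Diffusion

The diffusion filter, written with the convex combination used in the derivations of [1], is

$$\begin{aligned}
\phi_{i,n}&=f(\hat x_{i,n-1})+G_{i,n}\big(y_{i,n}-h_i(f(\hat x_{i,n-1}))\big),\\
\hat x_{i,n}&=\sum_{j\in\mathcal N_i}c_{ij,n}\,\phi_{j,n}.
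\end{aligned} \tag{3}$$

Its error $\mathcal E_n$ stacks the vectors $\epsilon_{i,n}=x_n-\hat x_{i,n}$. Its discrepancy from a centralised estimator is $\Delta_n=\mathcal E_n-\mathbf 1\otimes\epsilon_n$.

**Assumption 2:** The directed communication graph is strongly connected.

Let $\mathcal W$ be the set of row-stochastic matrices with $c_{ij}>0$ exactly when $j\in\mathcal N_i$. With the off-diagonal weights as coordinates, it is an open set and carries Lebesgue measure. The matrices $C_n=[c_{ij,n}]\in\mathcal W$ have period $T$, so that $T=1$ gives constant weights. "Almost every" refers to $(C_1,\dots,C_T)\in\mathcal W^T$. Put $C_{n,m}=C_n\cdots C_{m+1}$ and $C_{m,m}=I$.

The gains are called *scheduled* if there are an integer $P$ and bounded smooth maps $\Gamma_{i,n}$, periodic in $n$, such that

$$G_{i,n}=\Gamma_{i,n}(\hat x_{i,kP}),\qquad kP<n\le(k+1)P. \tag{4}$$

An agent therefore finds its gain from the clock and one stored estimate of its own. All gains constructed below are scheduled, whereas the impossibility statements cover every rule for choosing gains.

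## 2. Stability and Discrepancy

Assumptions 1 and 2 hold unless stated otherwise. For a starting point $z$, put

$$A_n=\mathrm Df(f^{n-1}(z)),\qquad H_{i,n}=\mathrm Dh_i(f^n(z)),\qquad \Phi_n=A_n\cdots A_1,\qquad\Phi_0=I.$$

Let $\mathcal G_n$ and $\mathcal H_n$ be block diagonal with blocks $G_{i,n}$ and $H_{i,n}$. Along the orbit of $z$, the noiseless error recursion linearises to

$$\mathcal E_n=(C_n\otimes I)(I-\mathcal G_n\mathcal H_n)(I\otimes A_n)\,\mathcal E_{n-1}. \tag{5}$$

**Definition 2:** A *silent solution* at $z\in K$ is a sequence $\mathcal E_n=(C_{n,0}\otimes\Phi_n)\mathcal E_0$ whose blocks satisfy $H_{i,n}A_n\epsilon_{i,n-1}=0$ for all $i$ and all $n\ge1$.

A silent solution produces no innovation, so it solves (5) whatever the gains. For almost all weights, such solutions are the only obstruction to stability.

### 2.1 The Case of Prescribed Weights

Call the weights *regular* if every $C_n$ is invertible and, for every agent $a$ and every infinite set $S$ of positive integers, the vectors $\{C_{n-1,0}^{-1}e_a:n\in S\}$ span $\mathbb R^N$. This property does not involve the model (1).

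**Lemma 1:** For every $T\ge1$, almost every $T$-periodic weight sequence is regular.

*Proof of Lemma 1:* See SM-1.

**Lemma 2:** Let the weights be regular and let $z\in K$. There are a multiple $m$ of $T$ and a gain sequence, zero after time $m$, such that for every solution of (5) the tail $(\mathcal E_{m+n})_{n\ge0}$ is a silent solution at $f^m(z)$. At most $2dN^2$ of the matrices $G_{i,n}$ are nonzero.

*Proof of Lemma 2:* See SM-2.

**Theorem 1:**

1. For any weights, if some gain rule makes (3) stable at rate $\rho$, then every silent solution is $O(\rho^n)$.
2. For regular weights and $\rho\in(0,1]$, if every silent solution is $o(\rho^n)$, then there are scheduled gains that make (3) stable at a rate smaller than $\rho$.

In particular, for regular weights, (3) can be made stable if and only if every silent solution tends to zero.

*Proof of Theorem 1:* See SM-3.

### 2.2 The Case of Bounded Residuals

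The estimates in [1] use fixed first-order terms and bounded residuals. Accordingly, in this subsection Assumption 1 is replaced by

$$\begin{aligned}
f(x,v)&=Ax+r_0(x,v),&\quad\|r_0(x,v)\|&\le \bar r(1+\|v\|),\\
h_i(x)&=H_ix+r_i(x),&\|r_i(x)\|&\le \bar r,
\end{aligned} \tag{6}$$

with measurable residuals and $\bar r$ arbitrarily large. Let $H$ stack the $H_i$. Let $\rho_c$ be the largest modulus of an unobservable eigenvalue of $(A,H)$, or zero if there is none.

**Theorem 2:** Let (6) hold and let $\rho_c<\varrho<1$. For almost every constant $C\in\mathcal W$ there are periodic gains, independent of the data and the residuals, with the following property. If $\sup_n\mathsf E\{\omega_n^2\}<\infty$, then there are $\eta,\nu<\infty$ such that, for every initial error,

$$\mathsf E\{\|\mathcal E_n\|^2\}\le\eta\varrho^{2n}\,\mathsf E\{\|\mathcal E_0\|^2\}+\nu. \tag{7}$$

Hence, for square-integrable initial errors, $\mathsf E\{\|\Delta_n\|^2\}$ is bounded relative to every centralised estimator with bounded mean square error.

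*Proof of Theorem 2:* See SM-4.

**Remark 1:** The condition $\rho_c<1$ is collective detectability, which a centralised estimator also needs when the model is linear. Theorem 2 covers Gaussian noise and requires no relation between $A$ and the mixing rate or diameter of the network.

### 2.3 The Case of General Nonlinear Dynamics

In a nonlinear model, the errors of different agents can cancel in the averaging step and so stay hidden from all sensors. Generic periodic weights make this rare on all orbits at once. Put

$$Q=(N-1)(dN+d+1).$$

**Lemma 3:** For every $T$ and almost every $T$-periodic weight sequence, the following holds. For every $z\in K$ and every silent solution at $z$, there are at most $Q$ times $n\in\{1,\dots,T\}$ at which $H_{i,n}\Phi_n\epsilon_{j,0}\ne0$ for some $i,j$.

*Proof of Lemma 3:* See SM-5.

The bound $Q$ does not depend on $T$, and this leads to the main result.

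**Theorem 3:** The following are equivalent.

- **(a)** Some centralised estimator is stable.
- **(b)** For every $z\in K$ and $\xi\in\mathbb R^d$, if $H_{i,n}\Phi_n\xi=0$ for all $i$ and all $n\ge1$, then $\Phi_n\xi\to0$.
- **(c)** For all sufficiently large $T$ and almost every $T$-periodic weight sequence, there are scheduled gains that make (3) stable.

More precisely, let a centralised estimator satisfy (2) with constants $\rho$ and $\eta$. Let $\rho<\varrho<1$ and $a_f=\max\{1,\rho^{-1}\max_K\|\mathrm Df\|\}$. Then (c) holds with rate $\varrho$ whenever

$$T>\frac{(Q+1)\log\eta+Q\log a_f}{\log(\varrho/\rho)}. \tag{8}$$

In that case, under the smallness conditions of Definition 1 for both estimators, there is a constant $\eta'$ such that

$$\|\Delta_n\|\le\eta'\Big(\varrho^n\big(\|\mathcal E_0\|+\|\epsilon_0\|\big)+\sum_{t=1}^n\varrho^{n-t}\omega_t\Big). \tag{9}$$

*Proof of Theorem 3:* See SM-6.

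**Remark 2:** The range of rates is optimal up to its endpoint, because a fusion centre can simulate (3). The weights need no tuning: starting from any $C\in\mathcal W$, an arbitrarily small $T$-periodic random perturbation with a density succeeds with probability one.

**Remark 3:** These results concern the existence of gains and the attainable rates. Unlike the gains in [7], those used here are designed offline from the whole model. No bound is claimed on their size or period, on $\eta'$, or on $1/\mu$.

## 3. Examples

The examples show that (c) fails, on an open set of weights, if one requires constant gains, constant weights, or global convergence.

### 3.1 Constant Gains and the Spectral Radius Test

Take two agents with $f(x)=4x$, $h_1(x)=x$, $h_2=0$ and $c_{12}=c_{21}=1/4$. With $k=1-G_{1,n}$, the matrix in (5) is

$$M(k)=\begin{bmatrix}3k&1\\k&3\end{bmatrix}.$$

A spectral radius of at most one would require $|8k|\le1$ and $|3k+3|\le2$, which are incompatible. So no constant gain is stabilising, for these or nearby weights, and no gain sequence passes the test of [1, Theorem 3]. Nevertheless,

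$$M(-9)M(0)=\begin{bmatrix}0&-24\\0&0\end{bmatrix},$$

so alternating the gains $1$ and $10$ removes every initial error in finite time.

For time-varying gains, that test is also insufficient. Take one agent with $A=\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$ and $H=I$. Gains acting on the first coordinate can produce $M_\pm=\left[\begin{smallmatrix}\pm0.6&-0.6\\1&0\end{smallmatrix}\right]$, both of spectral radius $\sqrt{0.6}$. Yet $M_+M_-$ has characteristic polynomial $\lambda^2+1.56\lambda+0.36$, which has a root below $-1$. No result of [1] is used in the proofs below.

### 3.2 Constant Weights

Take $x=(u_1,u_2,\alpha,\beta)$, $K=\{0\}^2\times[1,4]\times[\tfrac12,2]$, and

$$f(x)=(\alpha u_1,4u_2,\alpha,\beta),\qquad h_1(x)=(u_1-u_2,\alpha,\beta),\qquad h_2(x)=u_1+\beta u_2.$$

The stacked observation Jacobian is invertible on $K$, so (b) holds. Let $c_{12}=a$ and $c_{21}=b$ be constant, with $a+b<3/4$ and $1/2<a/b<2$. At the point of $K$ with $\alpha=4(1-a-b)>1$ and $\beta=a/b$, the sequence

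$$\epsilon_{1,n}=\alpha^n(4a/\alpha,\;a,\;0,\;0),\qquad\epsilon_{2,n}=\alpha^n(4a/\alpha,\;-b,\;0,\;0)$$

is a growing silent solution. By Theorem 1, no gain rule is stabilising.

### 3.3 Large Initial Errors

Take the path $1$–$2$–$3$ with $h_1(x)=x$, $h_2=h_3=0$ and no noise. Let $f:\mathbb R\to[-1,1]$ be smooth, with $f(x)=\operatorname{sign}x$ for $|x|\ge1/2$. A centralised estimator reads the state exactly.

Suppose $x_n=-1$ for all $n$, $\hat x_{3,0}=1$ and $c_{33,n}\ge3/4$. Agents 2 and 3 have zero innovations, so induction gives $\hat x_{3,n}\ge\frac34-\frac14=\frac12$ for all $n$, whatever the gains.

## 4. Conclusion

With generic periodic weights and scheduled gains, one scalar-weighted exchange of estimates per sample gives local stability whenever any centralised estimator does, at an arbitrarily small loss of rate. For prescribed regular weights, the silent solutions determine exactly whether stability is possible. The smallest noise amplification attainable by such filters remains to be determined.

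## Supplementary Material

Three known facts are used.

- **(F1)** [3, Theorem 5.6]. On a strongly connected graph, almost every weighted Laplacian has simple eigenvalues, and none of its left or right eigenvectors has a zero entry. A weighted Laplacian has zero row sums, and its off-diagonal entries are negative on the edges and zero elsewhere.
- **(F2)** The Skolem–Mahler–Lech theorem [15]. If a real linear recurrence sequence has infinitely many zeros, then it vanishes on an infinite arithmetic progression.
- **(F3)** The image of a $k$-dimensional $C^1$ submanifold of a Euclidean space under a $C^1$ map into $\mathbb R^{k'}$, with $k'>k$, has measure zero.

### SM-1: Proof of Lemma 1

For an agent $a$ and integers $0\le s<T$ and $p\ge1$, put $M=C_{s+T,s}$ and consider the condition

$$\det C_{T,0}\cdot\det\big[e_a,\;M^pe_a,\;\dots,\;M^{p(N-1)}e_a\big]\ne0. \tag{10}$$

The left side is a polynomial in the weights. To see that it is not the zero polynomial, take a Laplacian $L$ as in (F1), with eigenvalues $\ell_k$, and set every $C_n=I-tL$. For small $t>0$, the eigenvalues $(1-t\ell_k)^{pT}=1-pTt\ell_k+O(t^2)$ of $M^p$ are nonzero and distinct. Its left eigenvectors are those of $L$, and none is orthogonal to $e_a$. The Hautus test gives (10).

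There are countably many conditions (10), so almost every weight sequence satisfies all of them. Fix such a sequence. Every $C_n$ is then invertible.

Suppose a nonzero row vector $g$ annihilates $C_{n-1,0}^{-1}e_a$ for infinitely many $n$. Infinitely many of these have $n-1=s+kT$ with the same $s$. Since $C_{s+kT,0}=M^kC_{s,0}$, the sequence $k\mapsto gC_{s,0}^{-1}M^{-k}e_a$ has infinitely many zeros. It is a linear recurrence sequence by the Cayley–Hamilton theorem, so by (F2) it vanishes at $k_0+pj$ for some $k_0\ge0$, some $p\ge1$, and all $j\ge0$.

The nonzero row $gC_{s,0}^{-1}M^{-k_0-p(N-1)}$ then annihilates $M^{pj}e_a$ for $0\le j<N$. This contradicts (10). ∎

### SM-2: Proof of Lemma 2

Use gains of the form $G_{i,n}=\Phi_nJ_{i,n}$, and define

$$B_{i,n}=H_{i,n}\Phi_n,\qquad b_{i,n}=C_{n-1,0}^{-1}e_i,\qquad O_{i,n}=(e_i^{\mathsf T}C_{n-1,0})\otimes B_{i,n}.$$

Substitution shows that the solution of (5) is $\mathcal E_n=(C_{n,0}\otimes\Phi_n)Z_n$, where $Z_0=\mathcal E_0$ and

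$$Z_n=Z_{n-1}-\sum_i b_{i,n}\otimes\big(J_{i,n}O_{i,n}Z_{n-1}\big). \tag{11}$$

No inverse of $\Phi_n$ is involved. Moreover,

$$O_{i,n}Z_{n-1}=H_{i,n}A_n\epsilon_{i,n-1},\qquad O_{i,n}(b_{i,n}\otimes u)=B_{i,n}u. \tag{12}$$

Call a vector $Z$ *quiet after $m$* if $O_{i,n}Z=0$ for all $i$ and all $n>m$. Such a vector is fixed by every later step of (11), whatever the gains.

*Claim.* For any $Z$ and $m$, there are $m'>m$ and gains on $(m,m']$, at most $2N$ of them nonzero, that take $Z_m=Z$ to a vector quiet after $m'$.

If $O_{i,n}Z\ne0$ for only finitely many pairs $(i,n)$, use zero gains and wait.

Otherwise, there is an agent $a$ for which $S=\{n>m:O_{a,n}Z\ne0\}$ is infinite. By regularity, choose $n_1<\dots<n_{2N}$ in $S$ so that, with $b_k=b_{a,n_k}$, both $b_1,\dots,b_N$ and $b_{N+1},\dots,b_{2N}$ are bases of $\mathbb R^N$. Consider the affine space

$$\mathcal U=\Big\{(u_1,\dots,u_{2N})\in(\mathbb R^d)^{2N}:\;Z+\sum_{k=1}^{2N}b_k\otimes u_k=0\Big\}.$$

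Either half of the $u_k$ can be prescribed freely, and it determines the other half. On $\mathcal U$, define the affine maps

$$p_k=O_{a,n_k}\Big(Z+\sum_{l<k}b_l\otimes u_l\Big)=-O_{a,n_k}\sum_{l\ge k}b_l\otimes u_l.$$

None of them vanishes identically:

- For $k\le N$, take $u_1=\dots=u_N=0$. Then $p_k=O_{a,n_k}Z\ne0$.
- For $k>N$, take $u_l=0$ for $l>k$. Then $p_k=-B_{a,n_k}u_k$ by (12). Here $u_k$ is free, and $B_{a,n_k}\ne0$ because $n_k\in S$.

A real affine space is not a finite union of proper affine subspaces, so some point of $\mathcal U$ has all $p_k\ne0$. At that point set

$$J_{a,n_k}=-u_kp_k^{\mathsf T}/\|p_k\|^2,$$

with all other gains on $(m,n_{2N}]$ zero. By induction, step $n_k$ of (11) adds $b_k\otimes u_k$. Hence $Z_{n_{2N}}=0$, which proves the claim.

Apply the claim to the first coordinate vector of $\mathbb R^{dN}$, then to the current image of the second, and so on. Images already made quiet remain unchanged. After $dN$ applications, wait until a multiple $m$ of $T$. By linearity, $Z_m$ is quiet after $m$ for every $Z_0$. By (12) and periodicity of the weights, the tail of every solution is silent at $f^m(z)$. ∎

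### SM-3: Proof of Theorem 1

**Part 1.** Let $(\mathcal E_n)$ be silent at $z$, with blocks $\epsilon_{i,n}$. Take $x_0=z$, no evolution noise, and $\hat x_{i,0}=z-s\epsilon_{i,0}$. Let $\bar x_{i,n}$ be the estimates produced by zero gains. For each fixed $n$, as $s\downarrow0$,

$$f^n(z)-\bar x_{i,n}=s\epsilon_{i,n}+o(s).$$

Choose the observation noise

$$w_{i,n}=h_i(f(\bar x_{i,n-1}))-h_i(f^n(z))=-sH_{i,n}A_n\epsilon_{i,n-1}+o(s)=o(s).$$

All innovations then vanish, so every gain rule produces the estimates $\bar x_{i,n}$. Dividing (2) by $s$ and letting $s\downarrow0$ gives $\|\mathcal E_n\|\le\eta\rho^n\|\mathcal E_0\|$.

**Part 2.** The gains from Lemma 2 need not depend continuously on $z$, and agents hold different estimates of $z$. Steps 1 and 2 deal with this, and Step 3 returns to the nonlinear filter.

A *word* $G$ is a finite list of gains for all agents at consecutive times. Let $\Psi_n(z;G)$ be the transition matrix of (5) over the first $n$ steps. It is continuous in $(z,G)$.

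*Step 1: finitely many words of a common length.* By Lemma 2 and the hypothesis, each $z\in K$ has a gain sequence with $\|\Psi_n\|=o(\rho^n)$. It therefore has a word, of length $\tau$ a positive multiple of $T$, with $\|\Psi_\tau(z;G)\|<\frac12\rho^\tau$. This inequality persists near $z$. By compactness, finitely many words serve all of $K$. Let $\bar\tau$ be their largest length.

Starting at $z\in K$, apply a word serving $z$, then a word serving the point $f^\tau(z)\in K$ that is reached, and so on. Every word starts at the same phase of the weights, so

$$\|\Psi_n\|\le c_0\,2^{-\lfloor n/\bar\tau\rfloor}\rho^n,$$

where $c_0$ accounts for the last incomplete word and does not depend on $z$. Choose a positive multiple $P$ of $T$ with $c_02^{-\lfloor P/\bar\tau\rfloor}\le\frac14$. The truncations of these concatenations to length $P$ form a finite set $\mathbb G$, and each $z\in K$ has some $G\in\mathbb G$ with $\|\Psi_P(z;G)\|\le\frac14\rho^P$.

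By uniform continuity, there is $\ell>0$ such that every cube of side $\ell$ can be assigned one word $G\in\mathbb G$ with

$$\|\Psi_P(z;G)\|\le\tfrac12\rho^P\quad\text{for all }z\in K\text{ in that cube}. \tag{13}$$

Let $\Lambda\ge1$ bound $\rho^{-P}\|\Psi_P(z;G)\|$ for $z\in K$ and $G$ in the convex hull of $\mathbb G$. Choose $q>d$ with $\Lambda^d2^{-(q-d)}\le\frac12$.

*Step 2: smoothing across rarely visited walls.* For offsets $\sigma_0,\dots,\sigma_{q-1}\in\mathbb R$, let $W_k$ be the set of points of $\mathbb R^d$ having some coordinate in $\sigma_k+\ell\mathbb Z$. This closed set forms the walls of a grid of cubes of side $\ell$.

Suppose some $z$ has $f^{kP}(z)\in W_k$ for $d+1$ distinct indices $k_0,\dots,k_d$. Then, for some coordinates $a_j$ and integers $m_j$, the vector $(\sigma_{k_0},\dots,\sigma_{k_d})$ lies in the image of the map

$$\mathbb R^d\to\mathbb R^{d+1},\qquad z\mapsto\big([f^{k_jP}(z)]_{a_j}-\ell m_j\big)_{j=0}^d.$$

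There are countably many such maps, and their images are null by (F3). Fix offsets for which this never happens.

There is then $\delta>0$ such that every $z\in K$ satisfies

$$\operatorname{dist}(f^{kP}(z),W_k)\le\delta\quad\text{for at most }d\text{ indices }k\in\{0,\dots,q-1\}. \tag{14}$$

Indeed, otherwise take counterexamples with $\delta\to0$, and pass to a convergent subsequence sharing a set of $d+1$ indices. Its limit contradicts the choice of offsets.

For grid $k$, consider the piecewise constant function that takes on each cube the word assigned in (13). Convolve it with a smooth probability density supported in the ball of radius $\delta$. The result $\Gamma^{(k)}$ is smooth and takes values in the convex hull of $\mathbb G$. At points farther than $\delta$ from $W_k$, it equals the word of the surrounding cube.

During $(kP,(k+1)P]$, let agent $i$ use its own entries of $\Gamma^{(k\bmod q)}(\hat x_{i,kP})$. These gains have the form (4), with period $R=qP$.

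When all estimates equal the true orbit of $z\in K$, block $k$ uses the word $\Gamma^{(k)}(f^{kP}(z))$. By (13) and (14), the transition matrix of (5) over $R$ steps then has norm at most

$$\Lambda^d2^{-(q-d)}\rho^R\le\tfrac12\rho^R. \tag{15}$$

*Step 3: the nonlinear filter.* For $0\le n\le R$, the error of (3) is a $C^1$ function $F_n(x_0,\mathcal E_0,\zeta)$, where $\zeta$ lists the noises of the first $n$ steps. For every $x_0$, one has $F_n(x_0,0,0)=0$.

At $(z,0,0)$ with $z\in K$, all innovations vanish, so derivatives of the gains do not contribute to the derivative of $F_R$. Hence $\partial F_R/\partial\mathcal E_0$ at that point is the matrix bounded in (15).

By compactness, continuity of the derivatives and the mean value inequality, there are $\mu_0,c>0$ such that

$$\|F_R\|\le\tfrac34\rho^R\|\mathcal E_0\|+c\sum_{t=1}^R\omega_t,\qquad
\|F_n\|\le c\Big(\|\mathcal E_0\|+\sum_{t=1}^n\omega_t\Big) \tag{16}$$

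whenever $\operatorname{dist}(x_0,K)$, $\|\mathcal E_0\|$ and the $\omega_t$ involved are at most $\mu_0$. By periodicity, (16) also applies from every time $kR$.

Take $\mu=\mu_0/(1+4cR)$. As long as the conditions of Definition 1 hold, induction gives $\|\mathcal E_{kR}\|\le\frac34\mu_0+cR\mu\le\mu_0$, so (16) can be iterated. With $\rho_1=(3/4)^{1/R}\rho<\rho$, this yields

$$\|\mathcal E_{kR}\|\le\rho_1^{kR}\|\mathcal E_0\|+c\rho_1^{-R}\sum_{t=1}^{kR}\rho_1^{kR-t}\omega_t.$$

The second inequality in (16) covers the intermediate times, which proves stability at rate $\rho_1$. ∎

### SM-4: Proof of Theorem 2

*Choice of weights.* By Lemma 1 and (F1), almost every $C\in\mathcal W$ is regular, has simple eigenvalues $\gamma_k$, and has right eigenvectors $g_k$ without zero entries. As in [3, Lemma 5.4], require also that

$$\gamma_k\lambda\ne\gamma_l\lambda'\quad\text{for }k\ne l\text{ and all nonzero eigenvalues }\lambda,\lambda'\text{ of }A. \tag{17}$$

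Along a ray $C=I-tL$, where $L$ has simple eigenvalues $\ell_k$, each equation $(1-t\ell_k)\lambda=(1-t\ell_l)\lambda'$ has at most one solution $t$. Integration in polar coordinates shows that (17) holds for almost every $C$.

*Silent solutions.* Consider the linear model $(A,H_i)$ with $K=\{0\}$. The initial values of its silent solutions form a subspace invariant under $C\otimes A$. Let $\sum_kg_k\otimes\xi_k$ be an eigenvector in its complexification, with eigenvalue $\sigma\ne0$. Then $\gamma_kA\xi_k=\sigma\xi_k$ for every $k$.

By (17), exactly one $\xi_k$ is nonzero, and $A\xi_k=\lambda\xi_k$ with $\sigma=\gamma_k\lambda$. Silence gives $[g_k]_i\,\lambda H_i\xi_k=0$ for every $i$, so $H\xi_k=0$. Since $C$ is stochastic, $|\sigma|\le|\lambda|\le\rho_c$. Every silent solution is therefore $o(\varrho^n)$.

*Error bound.* Lemma 2 now gives a word of some length $P$ whose transition matrix has norm at most $\varrho^P$. Repeat this word periodically. The transition matrix of (5) from time $t$ to time $n$ then has norm at most $c\varrho^{n-t}$ for a constant $c$.

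For the model (6), put $a_{i,n}=r_0(x_{n-1},v_{n-1})-r_0(\hat x_{i,n-1},0)$. Then, exactly,

$$x_n-\phi_{i,n}=(I-G_{i,n}H_i)(A\epsilon_{i,n-1}+a_{i,n})-G_{i,n}\big(r_i(x_n)-r_i(f(\hat x_{i,n-1}))+w_{i,n}\big).$$

The gains are bounded, so the true error obeys (5) with an additive term of norm at most $c'(1+\omega_n)$. Consequently,

$$\|\mathcal E_n\|\le c\varrho^n\|\mathcal E_0\|+cc'\sum_{t=1}^n\varrho^{n-t}(1+\omega_t).$$

Minkowski's inequality gives (7). The last assertion follows from $\|\Delta_n\|\le\|\mathcal E_n\|+\|\epsilon_n\|$. ∎

### SM-5: Proof of Lemma 3

For $N=1$ the statement follows from the definition of silence, so let $N\ge2$. Put $D=d(N+1)$ and $\theta=(z,\epsilon_{1,0},\dots,\epsilon_{N,0})\in\mathbb R^D$.

A *label* $\alpha=(i,n,r)$ consists of an agent $i$, a time $1\le n\le T$, and a coordinate $r$ of the observation of agent $i$. Let $\beta_\alpha(\theta)\in\mathbb R^N$ have $j$th entry $[H_{i,n}\Phi_n\epsilon_{j,0}]_r$. By Assumption 1, it is a $C^1$ function on $\mathbb R^D$. For a silent solution,

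$$e_i^{\mathsf T}C_{n-1,0}\,\beta_\alpha(\theta)=0\quad\text{for every label }\alpha=(i,n,r). \tag{18}$$

Call $t\in\{1,\dots,T\}$ a *cancellation time* for $\theta$ if there are a label $\alpha$ and an agent $j$ such that the vector $\gamma=C_{t-1,0}\beta_\alpha(\theta)$ has a nonzero entry in $\mathcal N_j$, while $e_j^{\mathsf T}C_t\gamma=0$.

*Step 1: for almost all weights, no $\theta$ has more than $D$ cancellation times.* At a cancellation, $\gamma$ is not constant on $\mathcal N_j$, since the average of a nonzero constant is nonzero. So some $l\in\mathcal N_j\setminus\{j\}$ has $\gamma_l\ne\gamma_j$. Regard

$$g=e_j^{\mathsf T}C_t\gamma=\gamma_j+\sum_{l'\in\mathcal N_j\setminus\{j\}}c_{jl',t}(\gamma_{l'}-\gamma_j)$$

as a $C^1$ function on $\mathcal W^T\times\mathbb R^D$. It does not depend on $C_{t+1},\dots,C_T$. At the cancellation, $g=0$ and $\partial g/\partial c_{jl,t}\ne0$.

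Fix times $t_0<\dots<t_D$ and data $(\alpha_k,j_k,l_k)$, with corresponding functions $g_k$. Consider the set on which

$$g_k=0\quad\text{and}\quad\partial g_k/\partial c_{j_kl_k,t_k}\ne0,\qquad k=0,\dots,D.$$

On this set, the Jacobian of $(g_0,\dots,g_D)$ with respect to these $D+1$ weight coordinates is triangular and invertible. The set is therefore empty or a $C^1$ submanifold of dimension

$$\dim\mathcal W^T+D-(D+1)=\dim\mathcal W^T-1.$$

Its projection to $\mathcal W^T$ is null by (F3). There are finitely many choices of times and data, which completes the step.

*Step 2: counting.* Take weights as in Step 1 with every $C_t$ invertible, and let $\theta$ define a silent solution. Suppose $\beta_\alpha(\theta)\ne0$ for a label $\alpha=(i,n,r)$ with $n\ge N$. Then $C_{n-N,0}\beta_\alpha$ has a nonzero entry, say at agent $j_{n-N}$.

Strong connectivity and the self-loops give a walk $j_{n-N},\dots,j_{n-1}=i$ with $j_{t-1}\in\mathcal N_{j_t}$. The number $e_{j_t}^{\mathsf T}C_{t,0}\beta_\alpha$ is nonzero at $t=n-N$ and, by (18), zero at $t=n-1$. The first $t$ at which it vanishes is a cancellation time, and $t<n\le t+N-1$.

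Each time counted in the lemma is thus either smaller than $N$, or one of the $N-1$ times following a cancellation time. Their number is at most $(N-1)(D+1)=Q$. ∎

### SM-6: Proof of Theorem 3

**(a) implies (b).** Let a centralised estimator satisfy (2). It will be shown that, for all $z\in K$, $\xi\in\mathbb R^d$ and $n\ge0$,

$$H_{i,t}\Phi_t\xi=0\ \text{ for all }i\text{ and }1\le t\le n\quad\Longrightarrow\quad\|\Phi_n\xi\|\le\eta\rho^n\|\xi\|. \tag{19}$$

With $x_0=\hat x_0=z$ and no noise, (2) forces $\hat x_n=f^n(z)$. Now keep $\hat x_0=z$, but take $x_0=z+s\xi$, no evolution noise, and

$$w_{i,t}=h_i(f^t(z))-h_i(f^t(z+s\xi))=o(s),\qquad1\le t\le n.$$

The estimator receives the same data and again returns $f^n(z)$. For small $s>0$, (2) gives

$$\|f^n(z+s\xi)-f^n(z)\|\le\eta\rho^ns\|\xi\|+o(s).$$

Dividing by $s$ and letting $s\downarrow0$ proves (19), and hence (b).

**(b) implies (a).** Consider a single agent holding all the observation functions. Its weight $C_n=1$ is regular, and (b) says that its silent solutions tend to zero. Part 2 of Theorem 1, with $\rho=1$, supplies a stable centralised estimator.

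**(a) implies (c), with the stated rate.** Let $T$ satisfy (8), and take weights satisfying Lemmas 1 and 3. Consider a silent solution at $z\in K$ and one of its initial blocks $\epsilon_{j,0}$.

Removing the at most $Q$ times counted in Lemma 3 splits $\{1,\dots,T\}$ into at most $Q+1$ intervals. On such an interval $\{m+1,\dots,m'\}$, apply (19) at $f^m(z)\in K$ to the vector $\Phi_m\epsilon_{j,0}$. The norm is multiplied by at most $\eta\rho^{m'-m}$. At each removed time, it is multiplied by at most $a_f\rho$. Therefore

$$\|\Phi_T\epsilon_{j,0}\|\le\kappa\rho^T\|\epsilon_{j,0}\|,\qquad\kappa=\eta^{Q+1}a_f^Q.$$

Each block of $\mathcal E_T$ is a convex combination of the vectors $\Phi_T\epsilon_{j,0}$, so $\|\mathcal E_T\|\le\kappa\rho^T\|\mathcal E_0\|$. The tail from time $T$ is silent at $f^T(z)$, and the same bound applies in every later period.

Condition (8) is equivalent to $\kappa\rho^T<\varrho^T$. Since $\mathrm Df$ is bounded on $K$, every silent solution is $o(\varrho^n)$. Part 2 of Theorem 1 gives scheduled gains that make (3) stable at rate $\varrho$. Adding the bounds (2) for the two estimators gives (9).

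**(c) implies (a).** A fusion centre can run a stable filter (3) with all $\hat x_{i,0}=\hat x_0$ and report $\hat x_{1,n}$. This is a centralised estimator that is stable at the same rate. ∎
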